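\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,graphicx}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}
\newcommand{\hd}[1]{\vspace{2mm}\noindent\textbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight quantum query complexity of Hartley entropy\\ and of non-integer R\'enyi entropies below order two}
\author{Claude}
\date{Autonomous unpublished manuscript}

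\begin{document}
\maketitle

\begin{abstract}
Li and Wu gave quantum algorithms that estimate, within error $\eps$, the $\alpha$-R\'enyi entropy of a distribution on $n$ symbols encoded by a string of length $S$. We determine the query complexity of this problem up to a constant factor, jointly in $n$, $S$ and $\eps$, for every fixed $\alpha\in[0,2)$ other than $1$. For Hartley entropy ($\alpha=0$) with nonzero probabilities at least $1/m$, the answer is $\Theta(\sqrt{m/\eps})$ whenever $1/\eps\le\min\{n,m\}$. This improves the $\tilde O(\sqrt m/\eps^{1.5})$ bound of Li and Wu and the $O(\sqrt m/\eps)$ bound of Montanaro. We also attain it, up to logarithms, in gate count and without quantum random access memory. For all these orders, estimating the $\alpha$-th frequency moment of a string with relative error $\eps\ge1/S$ has worst-case complexity $\Theta(\sqrt{S/\eps})$.

The upper bounds come from one solution of the dual adversary program, in which a Gaussian kernel spreads the cost of examining symbols over the whole estimation. The lower bounds combine moment matching and approximate counting with a direct sum argument.
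\end{abstract}

\section{Introduction}

\hd{Motivations.}
For a distribution $p$ on $[n]$ and an order $\alpha\ge0$ with $\alpha\ne1$, the power sum and the R\'enyi entropy are
\begin{align}
P_\alpha(p):=\sum_{i:\,p_i>0}p_i^\alpha,\qquad H_\alpha(p):=\frac{\log P_\alpha(p)}{1-\alpha}.
\end{align}
The Hartley entropy $H_0$ is the logarithm of the support size. It is studied under the promise that every nonzero probability is at least $1/m$. At constant accuracy, a classical estimator needs $\Omega(m/\log m)$ samples for the support size \cite{WY}, and $n^{\max\{1,1/\alpha\}-o(1)}$ samples for a non-integer order \cite{AOST}.

The main theorem of Li and Wu \cite{LW} gives quantum algorithms with $\tilde O(\sqrt m/\eps^{1.5})$ queries for $\alpha=0$, with $\tilde O(n^{1/\alpha-1/2}/\eps^2)$ queries for $0<\alpha<1$, and with $\tilde O(n^{1-1/(2\alpha)}/\eps^2)$ queries for non-integer $\alpha>1$. At order zero their guarantee is an error of $\eps m$ in the support size, which is weaker than an error of $\eps$ in $H_0$.

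The positive orders were improved by Wang, Zhang and Li \cite{WZL} and by Chen et al.\ \cite{CGLWW}. The best general bounds we know are those of Xiong, Gao, Wang and Li \cite{XGWL}, listed in Table~\ref{tab:main}. They are tight up to logarithms for $\alpha\le1/2$ and leave polynomial gaps above $1/2$. For $1/2<\alpha<1$, Gao, Xiong and Li \cite{GXL} obtain $\tilde O(\sqrt n\,(n/\eps)^{1/(2\alpha)}+n^{1-\alpha}/\eps)$, which is better at very high precision.

At order zero, Montanaro \cite{Mon} showed that counting the distinct elements of a string of length $m$ with relative error $\eps$ takes between $\Omega(\sqrt{m/\eps})$ and $O(\sqrt m/\eps)$ queries. For constant $\eps$, Bun, Kothari and Thaler \cite{BKT} proved that even error $\eps m$ requires $\tilde\Omega(\sqrt m)$ queries. Kayal, Magniez, Sen and Szab\'o \cite{KMSS} removed the logarithms from the underlying bound on image size testing.

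\hd{Main question.}
\emph{What is the exact order of growth of the quantum query complexity, as a function of the alphabet size, the precision and the length of the oracle together?}

\hd{Distributions as oracles.}
We use the model of Bravyi, Harrow and Hassidim \cite{BHH}, as Li and Wu do. The input is a string $x\in[n]^S$, accessed through $|s\rangle|z\rangle\mapsto|s\rangle|z\oplus x_s\rangle$. If symbol $i$ occurs $n_i$ times, then $p_i=n_i/S$. The promise for $H_0$ always holds with $m=S$. The frequency moment of $x$ is $F_\alpha:=\sum_{i:\,n_i>0}n_i^\alpha=S^\alpha P_\alpha$. For $\eps\le1$, additive error $\eps$ in $H_\alpha$ is equivalent to relative error $\Theta(\eps)$ in $F_\alpha$.

The papers \cite{WZL,CGLWW,XGWL,GXL} use purified access, which a string oracle simulates. Their algorithms therefore apply here, although their lower bounds do not automatically transfer.

\hd{Our results.}
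For $\alpha\in(0,1)\cup(1,2)$, put $\beta:=\eps S^\alpha$ and
\begin{align}\label{eq:Phi}
\Phi_\alpha(n,S,\eps):=\min\Big\{S,\ \sqrt{\frac S\eps},\ G+\frac{n^{|1-1/\alpha|/2}}{\eps}\Big\},\qquad
G:=\begin{cases}
\sqrt{n/\eps},&\alpha>1,\\
(n/\eps)^{1/(2\alpha)},&\alpha<1,\ \beta\ge n,\\
\sqrt{nS/\beta},&\alpha<1,\ 1\le\beta\le n,\\
\sqrt{nS/\beta^{1/(1-\alpha)}},&\alpha<1,\ \beta\le1.
\end{cases}
\end{align}

\begin{theorem}\label{thm:upper}
Let $n,m,S\ge2$ and $0<\eps\le1$. For fixed $\alpha$, the entropy $H_\alpha(p)$ can be estimated within $\eps$, with probability at least $2/3$, by
\begin{itemize}
\item $O\big(\sqrt{m\min\{n,m,1/\eps\}}\big)$ queries if $\alpha=0$ and all nonzero $p_i$ are at least $1/m$ (Theorem~\ref{thm:hartley});
\item $O(\Phi_\alpha(n,S,\eps))$ queries if $0<\alpha<1$ (Theorem~\ref{thm:small}) or $1<\alpha<2$ (Theorem~\ref{thm:large}).
\end{itemize}
\end{theorem}

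At order zero, $\tilde O(\sqrt{m/\eps})$ queries and elementary gates on $\tilde O(1/\eps)$ qubits also suffice (Theorem~\ref{thm:circuit}). Both query bounds are optimal.

\begin{theorem}[See Section~\ref{sec:lower}]\label{thm:lower}
For each fixed $\alpha\in[0,2)\setminus\{1\}$ there is $\eps_0>0$ such that, for all $n,m,S\ge2$ and $0<\eps\le\eps_0$, estimating $H_\alpha(p)$ within $\eps$ with probability $2/3$ requires
\begin{itemize}
\item $\Omega\big(\sqrt{m\min\{n,m,1/\eps\}}\big)$ queries if $\alpha=0$ and $S=m$;
\item $\Omega(\Phi_\alpha(n,S,\eps))$ queries if $\alpha>0$.
\end{itemize}
If $n\ge S=m$ and $1/m\le\eps\le\eps_0$, then even estimating the support size within $\eps m$ requires $\Omega(\sqrt{m/\eps})$ queries.
\end{theorem}

The first item is essentially Montanaro's lower bound. Taking $n\ge S$ in the two theorems closes his gap for $F_0$ and gives the same answer at the other orders.

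\begin{corollary}
For fixed $\alpha\in[0,2)\setminus\{1\}$ and $1/S\le\eps\le\eps_0$, estimating $F_\alpha$ with relative error $\eps$, on strings of length $S$ over at least $S$ symbols, has quantum query complexity $\Theta(\sqrt{S/\eps})$.
\end{corollary}

The dependence on $S$ gives polynomial savings even for $\alpha\le1/2$. For example, take $\alpha=1/4$, $S=n^2$ and constant $\eps$. The bound of \cite{XGWL} is then $\tilde O(n^2)$, whereas the complexity is $\Theta(n)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{\begin{tabular}{|c|c|c|c|}
\hline
problem & earlier upper bound & earlier lower bound & this paper\\\hline\hline
$\alpha=0$ & $O(\sqrt m/\eps)$ \cite{Mon} & $\Omega(\sqrt{m/\eps})$ \cite{Mon} & $\Theta(\sqrt{m/\eps})$\\\hline
support size $\pm\eps m$ & $O(\sqrt m/\eps)$ \cite{Mon} & $\Omega(\sqrt m)$ \cite{BKT,KMSS} & $\Theta(\sqrt{m/\eps})$\\\hline
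$0<\alpha\le\frac12$ & $\tilde O\big((n/\eps)^{\frac1{2\alpha}}\big)$ & $\tilde\Omega\big((n/\eps)^{\frac1{2\alpha}}\big)$ & $\Theta\big((n/\eps)^{\frac1{2\alpha}}\big)$\\\hline
$\frac12<\alpha<1$ & $\tilde O\big(n^{\frac1{2\alpha}}/\eps\big)$ & $\tilde\Omega\big((n/\eps)^{\frac1{2\alpha}}+n^{\frac1{2\alpha}-\frac12}/\eps\big)$ & $\Theta\big((n/\eps)^{\frac1{2\alpha}}+n^{\frac1{2\alpha}-\frac12}/\eps\big)$\\\hline
$1<\alpha<2$ & $\tilde O(\sqrt n/\eps)$ & $\tilde\Omega\big(\sqrt n/\eps^{\frac1{2\alpha}}+n^{\frac12-\frac1{2\alpha}}/\eps\big)$ & $\Theta\big(\sqrt{n/\eps}+n^{\frac12-\frac1{2\alpha}}/\eps\big)$\\\hline
\end{tabular}}
\caption{The first two rows take $n\ge S=m\ge1/\eps$. The other rows take the worst case over $S$, and their earlier bounds are from \cite{XGWL}, for purified access.}
\label{tab:main}
\end{table}

\hd{Techniques.}
Most earlier estimators examine one symbol, at a cost such as $\sqrt m$, inside a mean estimation with $1/\eps$ steps. The two costs multiply. We work instead with the dual adversary program \cite{Rei,LMRSS}. We attach a vector $\xi_x$ to each input and use the kernel $e^{-t\|\xi_x-\xi_y\|^2}$. For the support size, rescaled to lie in $[0,1]$, separating inputs whose vectors are far apart costs $\sqrt{mt}$. On the remaining pairs, a step of mean estimation costs only $\sqrt{m/t}$. The total $\sqrt{mt}+\sqrt{m/t}/\eps$ is smallest at $t=1/\eps$ (Section~\ref{sec:master}). This balance resembles that between setup and update in quantum walks \cite{Amb07}. Integration over a parameter in a dual adversary solution appears in the group testing algorithm of \cite{ABRW}, and the positivity of the kernel goes back to Schoenberg \cite{Sch}.

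At order zero, $\xi_x$ is the indicator of the support, and the same proof estimates the weight of any union of sets (Section~\ref{sec:zero}). Cohen's reduction from concave frequency statistics to distinct counting \cite{Coh17} then gives $O(\sqrt{S/\eps})$ for all $\alpha<1$ (Section~\ref{sec:concave}). For bounds independent of $S$ we use the vectors $(1-e^{-\lambda p_i})_{i,\lambda}$ (Section~\ref{sec:nonint}).

For the lower bounds we adapt the hybrid and Taylor truncation argument of Kayal et al.\ \cite{KMSS} to power sums. We then concatenate many hard blocks, using the direct sum adversary matrix of \cite{ACLT}, to obtain the dependence on $\eps$.

\hd{Open questions.}
We do not treat Shannon entropy or orders $\alpha\ge2$. The vectors in Section~\ref{sec:nonint} have infinite norm once $\alpha\ge2$, so a three-parameter formula there needs another construction. Our algorithms for positive orders are shown to be efficient only in queries. We also do not know whether the $\tilde O(1/\eps)$ qubits used at order zero are necessary.

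\hd{Notations.}
Constants may depend on $\alpha$ and on nothing else. The symbol $\tilde O$ hides powers of $\log(nmS/\eps)$. Strings $x$ and $y$ have distributions $p$ and $q$. We write $\circ$ for the entrywise product, and $\Delta_s$ for the matrix whose $(x,y)$ entry is $1$ if $x_s\ne y_s$ and $0$ otherwise. We set $0^0=0$.

\section{Master algorithm}\label{sec:master}

Let $F$ be a real function on a set $\D\subseteq[n]^S$. Each of our query upper bounds verifies the following condition.

\begin{definition}\label{def:cost}
Given vectors $(\xi_x)_{x\in\D}$ in a real Hilbert space, a \emph{local form of cost $(W,V)$} is a function
\[
\Lambda(x,y)=\frac1S\sum_{s:\,x_s\ne y_s}\big(a_{x,s}+\ip{h_{x,s}}{\xi_x-\xi_y}\big),
\]
where the numbers $a_{x,s}$ and vectors $h_{x,s}$ do not depend on $y$, and satisfy $\frac1S\sum_s\|h_{x,s}\|^2\le W$ and $\frac1S\sum_sa_{x,s}^2\le V$ for every $x\in\D$. We say that \emph{$F$ has cost $(W,V)$ on $\D$} if, for some vectors $\xi_x$, there are local forms $\Lambda$ of cost $(W,V)$ and $\Lambda'$ of cost $(W,0)$ such that for all $x,y\in\D$,
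\begin{align}\label{eq:forms}
F(x)-F(y)=\Lambda(x,y)-\Lambda(y,x),\qquad \|\xi_x-\xi_y\|^2=\Lambda'(x,y)+\Lambda'(y,x).
\end{align}
\end{definition}

\begin{algorithm}[ht]
Choose an integer $J\ge0$ and an interval $[\theta,\theta+\ell]\supseteq F(\D)$ with $\ell=(3/2)^J\eta$\;
\For{$j=J,\ldots,1$}{
Use Lemma~\ref{lem:gap} to test $F\ge\theta+2\ell/3$ against $F\le\theta+\ell/3$, with failure probability $2^{-j}/100$\;
If the test reports the first case, set $\theta\leftarrow\theta+\ell/3$\;
Set $\ell\leftarrow2\ell/3$\;}
Output $\theta$\;
\caption{Estimate $F(x)$ within $\eta$, for $x\in\D$.}
\label{algo:master}
\end{algorithm}

\begin{theorem}[Additive error]\label{thm:master}
If $F$ has cost $(W,V)$ on $\D$, then Algorithm~\ref{algo:master} estimates $F$ within $\eta$ with probability at least $0.99$, using $O(\sqrt{W/\eta}+\sqrt V/\eta)$ queries.
\end{theorem}

\begin{proof}
If no test fails, the interval always contains $F(x)$. In particular, either answer is harmless when $F(x)$ lies in the middle third. The final length is $\eta$. Test $j$ has gap $(3/2)^j\eta/3$ and takes a majority of $O(j)$ runs of Lemma~\ref{lem:gap}. The query bound follows because $\sum_jj(2/3)^{j/2}$ converges.
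\end{proof}

\begin{lemma}\label{lem:gap}
Let $F$ have cost $(W,V)$ on $\D$. For any $\theta$ and any $\eta>0$, the sets $\X=\{x\in\D:F(x)\ge\theta+\eta\}$ and $\Y=\{y\in\D:F(y)\le\theta\}$ can be distinguished with bounded error by $O(\sqrt{W/\eta}+\sqrt V/\eta)$ queries.
\end{lemma}

The proof uses the tightness of the adversary bound. Let $\X,\Y$ be disjoint nonempty sets of strings. For a real $\X\times\Y$ matrix $A$, define
\[
\gamma(A):=\inf\Big\{\Big(\max_x\sum_s\|u_{x,s}\|^2\cdot\max_y\sum_s\|v_{y,s}\|^2\Big)^{1/2}:\ A_{xy}=\sum_{s:\,x_s\ne y_s}\ip{u_{x,s}}{v_{y,s}}\ \ \forall x,y\Big\}.
\]
This is a norm. Its triangle inequality follows by balancing the two maxima and taking direct sums. Tensor products give
\begin{align}\label{eq:schur}
\gamma(A\circ C)\le\gamma(A)\max_x\|\phi_x\|\max_y\|\psi_y\|\qquad\text{if }C_{xy}=\ip{\phi_x}{\psi_y}.
\end{align}

\begin{fact}[\cite{HLS,Rei,LMRSS}]\label{fact:adv}
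Over any finite alphabet, the bounded-error quantum query complexity of distinguishing $\X$ from $\Y$ is within an absolute constant factor of each of the following:
\begin{itemize}
\item $\gamma(\mathbf 1)$, where $\mathbf 1$ is the all-ones matrix;
\item the largest $\|\Gamma\|$ over real $\X\times\Y$ matrices with $\|\Gamma\circ\Delta_s\|\le1$ for all $s$. We call these \emph{adversary matrices}.
\end{itemize}
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
If either set is empty, no query is needed. Otherwise put $D_{xy}=\|\xi_x-\xi_y\|^2$ and $K_t=(e^{-tD_{xy}})_{x\in\X,y\in\Y}$ for $t>0$. We first show that a local form $\Lambda$ of cost $(W,V)$ satisfies
\begin{align}\label{eq:amortize}
\gamma(\Lambda\circ K_t)\le\sqrt{V+W/(2t)}.
\end{align}
Let $g$ be a standard Gaussian vector in the finite-dimensional span of all $\xi_x$ and $h_{x,s}$. For $h,\zeta$ in that span,
\[
\E\,e^{\ii\ip g\zeta}=e^{-\|\zeta\|^2/2},\qquad \E\big[\ip gh\,e^{\ii\ip g\zeta}\big]=\ii\ip h\zeta\, e^{-\|\zeta\|^2/2}.
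\]
Regard complex random variables as vectors with the real inner product $\mathrm{Re}\,\E[u\bar v]$, and set
\[
u_{x,s}=\frac1{\sqrt S}\Big(a_{x,s}-\frac{\ii\ip g{h_{x,s}}}{\sqrt{2t}}\Big)e^{\ii\sqrt{2t}\ip g{\xi_x}},\qquad
v_{y,s}=\frac1{\sqrt S}\,e^{\ii\sqrt{2t}\ip g{\xi_y}}.
\]
Then $\ip{u_{x,s}}{v_{y,s}}=\frac1S(a_{x,s}+\ip{h_{x,s}}{\xi_x-\xi_y})e^{-tD_{xy}}$. Also $\sum_s\|u_{x,s}\|^2\le V+W/(2t)$ and $\sum_s\|v_{y,s}\|^2=1$. This proves \eqref{eq:amortize}. Exchanging $\X$ and $\Y$ proves the same bound for $\Lambda(y,x)$.

Now let $A_{xy}=F(x)-F(y)$ and $C_{xy}=1/A_{xy}$. By \eqref{eq:forms} and \eqref{eq:amortize},
\[
\gamma(D\circ K_t)\le\sqrt{2W/t},\qquad\gamma(A\circ K_t)\le2\sqrt{V+W/(2t)}.
\]
The entry $C_{xy}$ is the inner product in $L^2(0,\infty)$ of $r\mapsto e^{-r(F(x)-\theta-\eta/2)}$ and $r\mapsto e^{-r(\theta+\eta/2-F(y))}$. Both functions have squared norm at most $1/\eta$. For every $\tau>0$ we have, entry by entry,
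\[
\mathbf 1=\int_0^\tau D\circ K_t\,dt+A\circ K_\tau\circ C.
\]
Take $\tau=1/(2\eta)$. The triangle inequality and \eqref{eq:schur} give
\[
\gamma(\mathbf 1)\le2\sqrt{W/\eta}+\frac2\eta\sqrt{V+W\eta}\le4\sqrt{W/\eta}+2\sqrt V/\eta.
\]
Fact~\ref{fact:adv} completes the proof.
\end{proof}

As in \cite{XGWL}, we pass to relative error by narrowing the range of the unknown value.

\begin{corollary}[Multiplicative error]\label{cor:mult}
Suppose that $F\ge B_0>0$ on $\D$ and $\eps\le1$. Suppose that for each integer $j\ge0$, under the promise $F\le B:=2^jB_0$, one can estimate $F$ within $\eps B/16$ with bounded error using at most $2^{-j/4}T$ queries. Then $O(T)$ queries give relative error $\eps$ with probability $0.99$.
\end{corollary}

\begin{proof}
Start from a $j$ for which the promise holds on all of $\D$. At stage $j$, take a median of $O(j+1)$ runs, so that the failure probability is at most $2^{-j}/200$. If the estimate is at least $3B/8$, output it. In that case $F\ge5B/16$, so the error is at most $\eps F$. Otherwise $F\le B/2$, and we decrease $j$ by one. Unless a stage fails, the procedure stops by $j=0$. Its cost is $O(T\sum_j(j+1)2^{-j/4})=O(T)$.
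\end{proof}

\section{0-R\'enyi entropy estimation}\label{sec:zero}

We solve a more general problem. Fix a finite set $\mathcal U$ with positive weights $\mu$, and known sets $E(s,i)\subseteq\mathcal U$ for $s\in[S]$ and $i\in[n]$. For a string $x$, let
\[
A_x:=\bigcup_{s}E(s,x_s),\qquad c_x(\omega):=|\{s:\omega\in E(s,x_s)\}|.
\]

\begin{theorem}\label{thm:union}
Assume that $c_x(\omega)\ge S/m$ for all $\omega\in A_x$, which is automatic when $m=S$. With probability at least $0.9$, the weight $\mu(A_x)$ can be estimated
\begin{enumerate}
\item[(a)] within $\eta$ by $O(\sqrt{mB/\eta})$ queries, under the promise $\mu(A_x)\le B$;
\item[(b)] with relative error $\eps\le1$ by $O(\sqrt{m/\eps})$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Define vectors in $\mathbb R^{\mathcal U}$ by
\[
\xi_x(\omega)=\sqrt{\mu(\omega)}\,[\omega\in A_x],\qquad
h_{x,s}(\omega)=\begin{cases}S\sqrt{\mu(\omega)}/c_x(\omega),&\omega\in E(s,x_s),\\0,&\text{otherwise.}\end{cases}
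\]
Then
\[
\frac1S\ip{h_{x,s}}{\xi_x-\xi_y}=\sum_{\omega\in E(s,x_s)\setminus A_y}\frac{\mu(\omega)}{c_x(\omega)}.
\]
This vanishes when $x_s=y_s$, and its sum over all $s$ is $\mu(A_x\setminus A_y)$. Moreover,
\[
\frac1S\sum_s\|h_{x,s}\|^2=\sum_{\omega\in A_x}\frac{S\mu(\omega)}{c_x(\omega)}\le mB.
\]
Hence $\Lambda(x,y)=\mu(A_x\setminus A_y)$ is a local form of cost $(mB,0)$. Both identities in \eqref{eq:forms} hold with $F(x)=\mu(A_x)$ and $\Lambda'=\Lambda$. Apply Theorem~\ref{thm:master}.

(b) We obtain $B$ from exponential ranks, as in \cite{Coh97}. Give each $\omega$ an independent exponential rank of rate $\mu(\omega)$. The least rank $R$ in $A_x$ is exponential of rate $\mu(A_x)$. A sample of $5m$ uniform positions covers the minimizing $\omega$ with probability at least $1-e^{-5}$. Minimum finding \cite{DH} over the sample then returns $R$ with probability $0.99$, using $O(\sqrt m)$ queries. If no element is found, output $0$. Otherwise put $B=5/R$. With probability at least $0.98$ we have $0.01\le R\mu(A_x)\le5$, that is, $\mu(A_x)\le B\le500\mu(A_x)$. Apply (a), which succeeds with probability $0.99$, with $\eta=\eps B/500$.
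\end{proof}

\begin{theorem}\label{thm:hartley}
If all nonzero $p_i$ are at least $1/m$, then $O(\sqrt{m\min\{n,m,1/\eps\}})$ queries estimate $F_0$ with relative error $\eps\le1$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:union}(b) with $\mathcal U=[n]$, unit weights and $E(s,i)=\{i\}$. Since $F_0$ is an integer at most $\min\{n,m\}$, relative error $1/(3\min\{n,m\})$ already determines it exactly.
\end{proof}

The adversary bound does not control the number of gates. A separate construction gives an explicit circuit, with a tradeoff against memory.

\begin{theorem}[Appendix~\ref{app:circuit}]\label{thm:circuit}
Under the same promise, for every integer $1\le b\le\min\{m,1/\eps\}$, one can estimate $F_0$ with relative error $\eps$ using $\tilde O(b)$ qubits and $\tilde O(\sqrt{m/b}/\eps)$ queries and one- and two-qubit gates.
\end{theorem}

\section{Application: concave sums}\label{sec:concave}

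The next statement follows the idea of \cite{Coh17}.

\begin{theorem}\label{thm:concave}
Let $\nu$ be a nonzero measure on $(0,\infty)$ with $\int\min\{1,\lambda\}\,d\nu<\infty$, and let
\[
U(p)=\sum_i\int(1-e^{-\lambda p_i})\,d\nu(\lambda).
\]
Then $O(\sqrt{SB/\eta})$ queries estimate $U$ within $\eta$ under the promise $U\le B$, and $O(\sqrt{S/\eps})$ queries estimate $U$ with relative error $\eps\le1$.
\end{theorem}

\begin{proof}
Let $\mathcal U$ consist of the pairs $(i,Z)$ with $i\in[n]$ and $\emptyset\ne Z\subseteq[S]$. Writing $\rho=1-e^{-\lambda/S}$, set
\[
\mu(i,Z)=\int\rho^{|Z|}(1-\rho)^{S-|Z|}\,d\nu(\lambda),\qquad E(s,i)=\{(i,Z):s\in Z\}.
\]
The weights are finite because $Z\ne\emptyset$. A random set containing each position independently with probability $\rho$ meets the occurrences of $i$ with probability $1-e^{-\lambda p_i}$. Thus $\mu(A_x)=U(p)$, and Theorem~\ref{thm:union} applies with $m=S$.
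\end{proof}

\section{Non-integer R\'enyi entropy estimation}\label{sec:nonint}

We define a weight $w$ and a function $f$ for each range of $\alpha$. The second range has a cutoff $M>0$, to be chosen later:
\begin{align}
1<\alpha<2:&\quad w(\lambda)=\lambda^{-1-\alpha},& f(u)&=\int_0^\infty(e^{-\lambda u}-1+\lambda u)\,w(\lambda)\,d\lambda;\label{eq:flarge}\\
0<\alpha<1:&\quad w(\lambda)=\lambda^{-1-\alpha}\min\{1,M/\lambda\},& f(u)&=\int_0^\infty(1-e^{-\lambda u})\,w(\lambda)\,d\lambda.\label{eq:fsmall}
\end{align}
Both cases rest on the following lemma, which we prove in Section~\ref{sec:smooth}.

\begin{lemma}\label{lem:smooth}
For any $I\subseteq[n]$ and $\D\subseteq[n]^S$, the function $\sum_{i\in I}f(p_i)$ has cost $(W,V)$ on $\D$, where
\[
V=\max_{x\in\D}\sum_{i\in I:\,p_i>0}p_if'(p_i)^2,\qquad
W=\begin{cases}O(\min\{n,S\}^{2-\alpha}),&1<\alpha<2,\\O(nM^{1-\alpha}),&0<\alpha<1.\end{cases}
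\]
\end{lemma}

Reading the whole string takes $S$ queries. So only the other two entries of the minimum in \eqref{eq:Phi} need proof.

\subsection{Case 1: $1<\alpha<2$}

\begin{theorem}\label{thm:large}
For $1<\alpha<2$, $O(\Phi_\alpha(n,S,\eps))$ queries estimate $P_\alpha$ with relative error $\eps\le1$.
\end{theorem}

\begin{proof}
By a change of variables, $f(u)$ is a positive constant times $u^\alpha$. Let $N=\min\{n,S\}$, so that $P_\alpha\ge B_0:=N^{1-\alpha}$. Under the promise $P_\alpha\le B=2^jB_0$, monotonicity of $\ell_r$ norms gives $\sum_ip_i^{2\alpha-1}\le B^{2-1/\alpha}$. By Lemma~\ref{lem:smooth} and Theorem~\ref{thm:master}, error $\eps B/16$ costs
\[
O\Big(\sqrt{\frac{N^{2-\alpha}}{\eps B}}+\frac{B^{-1/(2\alpha)}}\eps\Big)
\le2^{-j/4}\cdot O\Big(\sqrt{\frac N\eps}+\frac{N^{1/2-1/(2\alpha)}}\eps\Big).
\]
Corollary~\ref{cor:mult} now gives the third entry of \eqref{eq:Phi}.

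For the bound $O(\sqrt{S/\eps})$ we may assume $\eps\ge1/S$. We reduce $V$ by counting the frequent symbols exactly. The algorithm just given, at relative error $1/2$, uses $O(\sqrt S)$ queries and yields $B$ with $S^{1-\alpha}\le P_\alpha\le B\le3P_\alpha$. Define $u_0$ by $u_0^{\alpha-1}=\eps SB$. Then $(Su_0)^{\alpha-1}\ge\eps S\ge1$, and therefore $u_0\ge\eps$.

Draw $t=\lfloor1/u_0\rfloor\le\sqrt{S/\eps}$ classical samples, and let $I$ be the set of symbols not seen. Symbol $i$ is seen with probability at most $\min\{1,p_i/u_0\}\le(p_i/u_0)^{\alpha-1}$. Also
\[
p_i^{\alpha-1}(1-p_i)^t\le\big(p_i(1-p_i)^t\big)^{\alpha-1}\le(t+1)^{1-\alpha}\le u_0^{\alpha-1}.
\]
These two bounds give
\[
\E\sum_{i\notin I}n_i\le\frac{SP_\alpha}{u_0^{\alpha-1}}\le\frac1\eps,\qquad
\E\sum_{i\in I}p_i^{2\alpha-1}\le u_0^{\alpha-1}P_\alpha\le\eps SB^2.
\]
With probability $0.98$, neither sum exceeds $100$ times its bound.

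If at most $k$ of $S$ positions are marked, all of them can be found with $O(\sqrt{Sk})$ queries \cite{BCWZ}. We therefore compute $\sum_{i\notin I}p_i^\alpha$ exactly with $O(\sqrt{S/\eps})$ queries. For the sum over $I$, apply Lemma~\ref{lem:smooth} to the strings with $\sum_{i\in I}p_i^{2\alpha-1}\le100\eps SB^2$. Here $W=O(S^{2-\alpha})=O(SB)$ and $V=O(\eps SB^2)$. By Theorem~\ref{thm:master}, error $\eps B/3$ costs $O(\sqrt{S/\eps})$ queries. The total failure probability is below $1/3$.
\end{proof}

\subsection{Case 2: $0<\alpha<1$}

\begin{theorem}\label{thm:small}
For $0<\alpha<1$, $O(\Phi_\alpha(n,S,\eps))$ queries estimate $P_\alpha$ with relative error $\eps\le1$.
\end{theorem}

\begin{proof}
There is a constant $c_\alpha>0$ with $u^\alpha=c_\alpha\int_0^\infty(1-e^{-\lambda u})\lambda^{-1-\alpha}d\lambda$. Theorem~\ref{thm:concave} therefore gives $O(\sqrt{S/\eps})$.

For the third entry of \eqref{eq:Phi}, write
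\[
P_\alpha/c_\alpha=\sum_if(p_i)+U(p),
\]
where $U$ is as in Theorem~\ref{thm:concave} with $d\nu=(\lambda^{-1-\alpha}-w(\lambda))\,d\lambda$. This measure is supported on $\lambda\ge M$, so $0\le U\le nM^{-\alpha}/\alpha$. Since $P_\alpha\ge1$, we use Corollary~\ref{cor:mult} with $B_0=1$.

Assume $P_\alpha\le B=2^j$. Differentiating \eqref{eq:fsmall} gives $f'(u)=O(\min\{u^{\alpha-1},M^{1-\alpha}\})$. If $\alpha\le1/2$, then $uf'(u)^2=O(M^{1-2\alpha})$ for all $u$, so $V=O(nM^{1-2\alpha})$. If $\alpha>1/2$, then H\"older's inequality gives $\sum_ip_i^{2\alpha-1}\le n^{1/\alpha-1}B^{2-1/\alpha}$, so $V=O(n^{1/\alpha-1}B)$.

Estimate $\sum_if(p_i)$ by Lemma~\ref{lem:smooth} and Theorem~\ref{thm:master}, and estimate $U$ by Theorem~\ref{thm:concave}, each within $\eps B/(32c_\alpha)$. This takes $O(2^{-j/2}T)$ queries, where
\begin{align}\label{eq:T}
T=\frac{n^{1/(2\alpha)-1/2}}\eps+\sqrt{\frac{nM^{1-\alpha}}\eps}+\sqrt{\frac{nM^{1-2\alpha}}{\eps^2}}+\sqrt{\frac{nSM^{-\alpha}}\eps}.
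\end{align}
So $O(T)$ queries give relative error $\eps$. We choose $M$ according to $\beta=\eps S^\alpha$.
\begin{itemize}
\item If $\beta\ge n$, take $M=C(n/\eps)^{1/\alpha}$ with $C$ so large that $c_\alpha U\le\eps/32$. Then $0$ is a good enough estimate of $U$, and the last term of \eqref{eq:T} is not incurred. The second and third terms are $O((n/\eps)^{1/(2\alpha)})$.
\item If $1\le\beta\le n$, take $M=S$. The squares of the last three terms are $nS/\beta$, $nS/\beta^2$ and $nS/\beta$.
\item If $\beta\le1$, take $M=S\beta^{1/(1-\alpha)}$. Their squares are $nS$, $nS\beta^{-1/(1-\alpha)}$ and $nS\beta^{-1/(1-\alpha)}$.
\end{itemize}
In each case these terms contribute $O(G)$.
\end{proof}

\subsection{Local forms for smooth sums}\label{sec:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
In both \eqref{eq:flarge} and \eqref{eq:fsmall}, the weight $w$ is decreasing and satisfies
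\begin{align}\label{eq:w}
w(\lambda/2)\le16\,w(\lambda),\qquad\int_r^\infty w(\lambda)\,d\lambda\le r\,w(r)/\alpha.
\end{align}
For $u\ge0$, let $\xi(u)$ be the function $\lambda\mapsto1-e^{-\lambda u}$. It lies in $L^2(w\,d\lambda)$ because $0<\alpha<2$. Set $\xi_x=\bigoplus_{i\in I}\xi(p_i)$.

The \textbf{first} step expresses Taylor remainders through $\xi$. For $u>0$ and $v\ge0$, direct integration shows that
\[
R_\lambda:=e^{-\lambda v}-e^{-\lambda u}-\lambda e^{-\lambda u}(u-v)=(u-v)\int_0^\lambda e^{-(\lambda-r)u}(e^{-rv}-e^{-ru})\,dr.
\]
Let $\varphi$ be a function with $|\varphi|\le8w$, which may depend on $u$ but not on $v$. Exchanging the integrals gives
\begin{align}\label{eq:rep}
\int_0^\infty R_\lambda\,\varphi(\lambda)\,d\lambda=(u-v)\ip{h_u}{\xi(u)-\xi(v)},\qquad
h_u(r):=\frac1{w(r)}\int_r^\infty e^{-(\lambda-r)u}\varphi(\lambda)\,d\lambda.
\end{align}
Monotonicity of $w$ and \eqref{eq:w} give $|h_u(r)|\le8\min\{1/u,r/\alpha\}$, even with $|\varphi|$ in place of $\varphi$. This bound lies in $L^2(w)$, so Cauchy--Schwarz justifies the exchange.

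For $\alpha>1$, splitting the integral for $\|h_u\|^2$ at $r=1/u$ gives the first estimate below. For $\alpha<1$, the inequality $u\min\{1/u,r/\alpha\}^2\le r/\alpha$ and the bound $\int rw(r)\,dr=O(M^{1-\alpha})$ give the second:
\begin{align}\label{eq:hnorm}
u\|h_u\|^2=O(u^{\alpha-1})\ \text{ if }\alpha>1,\qquad u\|h_u\|^2=O(M^{1-\alpha})\ \text{ if }\alpha<1.
\end{align}

The \textbf{second} step applies \eqref{eq:rep} to two divided differences,
\[
k_1(u,v)=\frac{f(u)-f(v)}{u-v},\qquad k_2(u,v)=\frac{\|\xi(u)-\xi(v)\|^2}{u-v}.
\]
On the diagonal, set $k_1(u,u)=f'(u)$ for $u>0$, $k_1(0,0)=0$ and $k_2(u,u)=0$. Then $k_1$ is symmetric and $k_2$ is antisymmetric. From the definition of $f$,
\[
f(u)-f(v)-f'(u)(u-v)=\pm\int_0^\infty R_\lambda\,w(\lambda)\,d\lambda,
\]
with the plus sign for $\alpha<1$. The identity $(e^{-\lambda v}-e^{-\lambda u})^2=R_{2\lambda}-2e^{-\lambda u}R_\lambda$ gives
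\[
\|\xi(u)-\xi(v)\|^2=\int_0^\infty R_\lambda\Big(\tfrac12w(\lambda/2)-2e^{-\lambda u}w(\lambda)\Big)d\lambda.
\]
By \eqref{eq:w}, the bracket is at most $8w$ in absolute value. Hence there are vectors $h^{(1)}_u,h^{(2)}_u$ obeying \eqref{eq:hnorm} such that, for all $u>0$ and $v\ge0$, including $v=u$,
\begin{align}\label{eq:k}
k_1(u,v)=f'(u)+\ip{h^{(1)}_u}{\xi(u)-\xi(v)},\qquad k_2(u,v)=\ip{h^{(2)}_u}{\xi(u)-\xi(v)}.
\end{align}

The \textbf{third} step sums over symbols. For $l=1,2$, let
\[
\Lambda_l(x,y)=\frac1S\sum_{s:\,x_s\ne y_s}[x_s\in I]\,k_l(p_{x_s},q_{x_s}).
\]
Since $p_{x_s}>0$, equation \eqref{eq:k} makes $\Lambda_l$ a local form. For $x_s\in I$, its vector $h_{x,s}$ is $h^{(l)}_{p_{x_s}}$, placed in the summand indexed by $x_s$. The costs are $(W,V)$ and $(W,0)$ by \eqref{eq:hnorm}. For $\alpha>1$ we use here that $\sum_ip_i^{\alpha-1}\le\min\{n,S\}^{2-\alpha}$, by concavity.

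Any numbers $\kappa_i$ satisfy
\[
\sum_i(p_i-q_i)\kappa_i=\frac1S\sum_{s:\,x_s\ne y_s}(\kappa_{x_s}-\kappa_{y_s}).
\]
Take $\kappa_i=[i\in I]\,k_l(p_i,q_i)$. The symmetry of $k_1$ and the antisymmetry of $k_2$ then give \eqref{eq:forms} with $\Lambda=\Lambda_1$ and $\Lambda'=\Lambda_2$.
\end{proof}

\section{Quantum lower bounds}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. It suffices to prove each bound for all $\eps\le1$ with the permitted error reduced by a constant factor $c$, because replacing $\eps$ by $\eps/c$ changes the claimed bounds only by constant factors. We may assume that $S$ exceeds any given constant. Otherwise the bounds are $O(1)$, and one query is needed to tell a constant string from a nonconstant one. For $\alpha>0$ we may also assume $\eps\ge1/S$, since $\Phi_\alpha(n,S,1/S)=S$.

\subsection{Direct sums of hard blocks}

A \emph{block} is a string in $\{0,1,\ldots,r\}^L$. We call $0$ the blank and write $z_1,\ldots,z_r$ for the frequencies of the other symbols.

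\begin{lemma}\label{lem:sum}
Let $\Gamma$ be an adversary matrix for disjoint sets $\X,\Y$ of blocks, and let $F$ be a real function on $(\X\cup\Y)^k$. Suppose that $F$ changes by more than $2\eta$ whenever one block $y$ is replaced by a block $x$ with $\Gamma_{xy}\ne0$. Then estimating $F$ within $\eta$ requires $\Omega(k\|\Gamma\|)$ queries.
\end{lemma}

\begin{proof}
Let $\hat\Gamma=\left(\begin{smallmatrix}0&\Gamma\\\Gamma^T&0\end{smallmatrix}\right)$. As in \cite{ACLT}, let $\Gamma_k$ be the sum over $l\in[k]$ of $\hat\Gamma$ acting on the $l$-th tensor factor. Its norm $k\|\Gamma\|$ is an eigenvalue, with a real unit eigenvector $v$. The entrywise product with $\Delta_s$, for a position $s$ in block $l$, removes every summand except the $l$-th. That product therefore has norm at most $1$.

Reduce the failure probability of an estimator to $0.01$, and let $\psi_a$ be its state on input $a$. The quantity $\sum_{a,b}(\Gamma_k)_{ab}v_av_b\ip{\psi_a}{\psi_b}$ starts at $k\|\Gamma\|$. Each query changes it by at most $2\max_s\|\Gamma_k\circ\Delta_s\|\le2$ \cite{HLS}. At the end write $\psi_a=g_a+e_a$, where $g_a$ is the component with a correct output and $\|e_a\|\le0.1$. If $(\Gamma_k)_{ab}\ne0$, no output is correct for both inputs, so $\ip{\psi_a}{\psi_b}=\ip{e_a}{\psi_b}+\ip{g_a}{e_b}$. The final value is thus at most $0.2\,k\|\Gamma\|$.
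\end{proof}

We use two kinds of blocks. The first is the standard adversary for approximate counting \cite{NW,Amb02}, with several symbols.

\begin{lemma}\label{lem:count}
Let $r,j,t$ be positive integers with $r(j+t)\le L$. Let $\X$ be the blocks with all $z_i=j+t$, and $\Y$ the blocks with all $z_i=j$. There is an adversary matrix of norm at least $\sqrt{(L-rj)j/r}\,/\,t$, supported on the pairs in which $x$ arises from $y$ by filling blanks.
\end{lemma}

\begin{proof}
The $0/1$ matrix of this relation has constant row sums and constant column sums, so its norm is their geometric mean. A given position differs for at most a fraction $t/(j+t)$ of the partners of $x$, and at most a fraction $rt/(L-rj)$ of the partners of $y$. The norm of a nonnegative matrix is at most the geometric mean of its largest row and column sums. Rescaling gives the claim.
\end{proof}

For the second kind, let $\phi(z)=z^\alpha$ if $0\le\alpha<1$, and $\phi(z)=z^\alpha-z$ if $1<\alpha<2$.

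\begin{lemma}\label{lem:moment}
There are $c_1>0$ and an integer $C_1\ge4$ such that, for all integers $r\ge1$ and $L\ge2C_1r$, there are sets $\X,\Y$ of blocks with these properties:
\begin{itemize}
\item every block in them has $\sum_iz_i^2\le C_1r$;
\item $\sum_i\phi(z_i)$ is larger by at least $c_1r$ on any block of $\X$ than on any block of $\Y$;
\item they have an adversary matrix of norm $\Omega(\sqrt L)$.
\end{itemize}
\end{lemma}

We first deduce Theorem~\ref{thm:lower} and then prove Lemma~\ref{lem:moment}. In each construction below, a query to the constructed string is simulated by $O(1)$ queries to the blocks.

\subsection{Blocks with a common blank ($0\le\alpha<1$)}

\begin{proposition}\label{prop:blocks}
The following hold for a small constant $c>0$ and real parameters that are all at least $1$.
\begin{enumerate}
\item[(a)] Let $0\le\alpha<1$, $kr\le n$ and $krd\le S$. Estimating $F_\alpha$ within $c\,rd^\alpha$ requires $\Omega(\sqrt{kS/d})$ queries, even if $F_\alpha=O(S^\alpha+krd^\alpha)$.
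\item[(b)] Let $0<\alpha<1$, $K\le n$ and $D\le Kj\le S$. Estimating $F_\alpha$ within $c\,Dj^{\alpha-1}$ requires $\Omega(\sqrt{SKj}/D)$ queries, even if $F_\alpha=O(S^\alpha+Kj^\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $C_2$ be a large constant. Since $S$ is large and $n\ge2$, we can decrease $k,r,d$ by constant factors to positive integers with $kr\le n-1$ and $krd\le S/C_2$. Take $k$ blocks from Lemma~\ref{lem:moment} of length $L=\lfloor S/(kd)\rfloor$, with disjoint nonblank alphabets. Repeat every position $d$ times and pad with blanks to length $S$.

The nonblank symbols contribute at most $C_1krd^\alpha$ to $F_\alpha$. Replacing a block of $\Y$ by a block of $\X$ increases this contribution by at least $c_1rd^\alpha$. The number of blanks is at least $S/2$ and changes by at most $C_1rd$. Its contribution therefore changes by at most $C_1rd(S/2)^{\alpha-1}$, which is at most $c_1rd^\alpha/2$ for large $C_2$. Lemma~\ref{lem:sum} gives $\Omega(k\sqrt L)=\Omega(\sqrt{kS/d})$.

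(b) Put $r=\min\{K,D\}$, $k=K/r$ and $t=D/r\le j$. As before, we may assume that $k,r,j,t$ are positive integers with $t\le j$, $kr\le n-1$ and $krj\le S/C_2$. Take $k$ blocks from Lemma~\ref{lem:count} of length $L=\lfloor S/k\rfloor$, with disjoint nonblank alphabets, and pad with blanks. Replacing one block increases the nonblank contribution by at least $\alpha rt(2j)^{\alpha-1}$. The blank contribution falls by at most $\alpha rt(S/2)^{\alpha-1}$, which is at most half as much. Lemma~\ref{lem:sum} gives $\Omega(k\sqrt{Lj/r}/t)=\Omega(\sqrt{SKj}/D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $\alpha=0$]
Use (a) with $S=m$ and $d=1$. For $H_0$, take $r=1$ and $k=\min\{n,m,1/\eps\}$. Then $F_0=O(1/\eps)$, so a relative error that is a small multiple of $\eps$ gives additive error at most $c$. For the support size, take $r=\eps m$ and $k=1/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $0<\alpha<1$]
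Each choice below has error threshold $c\beta$ and $F_\alpha=O(S^\alpha)$. It therefore applies to a relative error that is a small multiple of $\eps$.
\begin{itemize}
\item If $\beta\ge n$, use (a) with $k=1$, $r=n$ and $d=(\beta/n)^{1/\alpha}$. The bound is $\sqrt{S/d}=G$.
\item If $1\le\beta\le n$, use (a) with $d=1$, $r=\beta$ and $k=\min\{n/\beta,1/\eps\}$. The bound is $\min\{G,\sqrt{S/\eps}\}$.
\item If $\beta\le1$, let $j_0=\beta^{-1/(1-\alpha)}$, which lies in $[1,S]$ because $\eps\ge1/S$. Use (b) with $D=1$, $j=j_0$ and $K=\min\{n,(S/j_0)^\alpha\}$. Since $(S/j_0)^\alpha j_0=1/\eps$, the bound is again $\min\{G,\sqrt{S/\eps}\}$.
\end{itemize}
If $G\ge\sqrt{S/\eps}$, this proves $\Omega(\Phi_\alpha)$.

Suppose that $G<\sqrt{S/\eps}$, and put $K=n$, $j=Sn^{-1/\alpha}$ and $D=\beta j^{1-\alpha}=\eps Kj$. We check that $j,D\ge1$. If $\beta\ge n$, then $n\le S^\alpha$. If $1\le\beta\le n$, the assumption on $G$ gives $n<S^\alpha$. In both cases $j\ge1$ and $D\ge\beta\ge1$. If $\beta\le1$, the assumption gives $n<(S/j_0)^\alpha$, so $j>j_0\ge1$ and $D>1$. Part (b) now gives the remaining term $\sqrt{SKj}/D=n^{1/(2\alpha)-1/2}/\eps$.
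\end{proof}

\subsection{Blocks with dispersed blanks ($1<\alpha<2$)}

At these orders a common blank would dominate $F_\alpha$, so we replace it by many light symbols.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $1<\alpha<2$]
We may assume $n\le S$, because $\Phi_\alpha$ does not depend on $n$ once $n\ge S$. We prove three bounds.

First, apply Lemmas~\ref{lem:sum} and~\ref{lem:count} with $k=r=1$, $L=S$, $j=\lceil2S/3\rceil$ and $t=\lceil\eps S/4\rceil$. The moment $F_\alpha\le S^\alpha$ changes by $\Omega(tS^{\alpha-1})$. This gives $\Omega(1/\eps)$, which settles bounded $n$. From now on let $n$ be large.

Second, apply the same lemmas with $k=r=1$, $L=S$ and
\[
j=\big\lceil\tfrac18\max\{Sn^{1/\alpha-1},1/\eps\}\big\rceil,\qquad t=\lceil\eps j\rceil=\Theta(\eps j).
\]
Replace a blank at position $s$ by filler symbol number $s\bmod(n-1)$. Each filler occurs $O(S/n)=O(jn^{-1/\alpha})$ times, so $F_\alpha=O(j^\alpha)$. Filling $t$ blanks adds at least $tj^{\alpha-1}$ through the heavy symbol. It removes $O(t(S/n)^{\alpha-1})$ through the fillers, which is at most half as much for large $n$. The relative change is thus $\Omega(\eps)$, and the number of queries is
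\[
\Omega(\sqrt{Sj}/t)=\Omega\big(\min\{n^{1/2-1/(2\alpha)}/\eps,\ \sqrt{S/\eps}\}\big).
\]

Third, we prove $\Omega(\sqrt{n/\eps})$. For $\eps<1/n$ this follows from the first bound. Otherwise choose positive integers $k=\Theta(1/\eps)$ and $r=\Theta(\eps n)$ such that $L=2C_1r$ satisfies $3kL\le n$. Take $k$ blocks from Lemma~\ref{lem:moment} with disjoint alphabets, and replace each blank by a symbol private to its position. Repeat every position $d=\lfloor S/(kL)\rfloor$ times. Fill the remaining $S-dkL<kL$ positions with distinct new symbols. At most $n$ symbols are needed, and
\[
F_\alpha=d^\alpha\Big(kL+\sum_{\text{blocks}}\sum_i\phi(z_i)\Big)+(S-dkL)=O(krd^\alpha).
\]
Replacing one block changes this by at least $c_1rd^\alpha$, a relative change of $\Omega(\eps)$. Lemma~\ref{lem:sum} gives $\Omega(k\sqrt L)=\Omega(\sqrt{n/\eps})$. The last two bounds together give $\Omega(\Phi_\alpha)$.
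\end{proof}

\subsection{Moment matching and the polynomial method}

Priors with matching moments come from classical lower bounds \cite{RRSS,WY}. Our nodes extend those of \v Spalek's dual polynomial for OR \cite{Spa}. The indistinguishability step follows \cite{KMSS}.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For bounded $r$, let $\Y$ contain only the all-blank block, and let $\X$ contain the blocks with two copies of symbol $1$ and blanks elsewhere. The claim then follows from $\phi(2)>0$ and the lower bound for search. So let $r$ be large.

The \textbf{first} step constructs two priors. Put $\ell=\lceil\log_2r\rceil$ and
\[
Z=\{2,3,5\}\cup\{j^2:0\le j\le\ell\},\qquad a_z=\frac{\prod_{y\in Z\setminus\{0\}}(-y)}{\prod_{y\in Z\setminus\{z\}}(z-y)}\quad(z\in Z).
\]
These are proportional to the weights of a divided difference, so $\sum_za_zg(z)=0$ for every polynomial $g$ of degree at most $\ell$. We have $a_0=1$, and for $1\le j\le\ell$,
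\[
|a_{j^2}|=\frac{2\,\ell!^2}{(\ell-j)!\,(\ell+j)!}\cdot\frac{30}{|(j^2-2)(j^2-3)(j^2-5)|}=O(j^{-6}).
\]
For $z\in\{2,3,5\}$ we have $|a_z|=O(\prod_{j=1}^\ell|1-z/j^2|^{-1})=O(1)$. So the positive and negative parts of $a$ have the same mass $\Theta(1)$. Normalize them to distributions $\pi_+$ and $\pi_-$. These agree in their first $\ell$ moments, and their second moments are at most $C_1-1$ for a suitable constant $C_1$.

The \textbf{second} step separates their means of $\phi$. Partial fractions and $\sum_za_z=0$ give, for $\lambda>0$,
\begin{align}\label{eq:pf}
-\sum_za_z\frac z{z+\lambda}=\prod_{y\in Z\setminus\{0\}}\frac y{y+\lambda}\ge e^{-3\lambda},
\end{align}
where the inequality uses $\sum_{y\in Z\setminus\{0\}}1/y<3$. Up to a positive constant factor, $z^\alpha$ equals
\[
\int_0^\infty\frac z{z+\lambda}\,\lambda^{\alpha-1}d\lambda\quad(0<\alpha<1),\qquad
\int_0^\infty\Big(z-\frac{\lambda z}{z+\lambda}\Big)\lambda^{\alpha-2}d\lambda\quad(1<\alpha<2).
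\]
Using \eqref{eq:pf} and $\sum_za_zz=0$, we get $|\sum_za_z\phi(z)|=\Omega(\int_0^\infty e^{-3\lambda}\lambda^{\alpha-1}d\lambda)=\Omega(1)$. For $\alpha=0$ the sum is $-a_0=-1$. Thus the two means of $\phi$ differ by at least $3c_1$ for some constant $c_1>0$.

For each prior, take all blocks with $\sum_iz_i^2\le C_1r$ for which $\frac1r\sum_i\phi(z_i)$ is within $c_1$ of that prior's mean. These two sets are $\X$ and $\Y$, and they have the first two properties. Suppose that the $z_i$ are drawn independently from one prior. Since $z_i\le\ell^2$, Hoeffding's inequality shows that the corresponding conditions fail with probability $e^{-\Omega(r/\ell^8)}$.

The \textbf{third} step shows that the priors are hard to distinguish. Let $H=\lfloor L/2\rfloor\ge\ell^2$, and consider a $T$-query algorithm with $(2T)^2\le H/30$. Let $\mathrm{acc}(z_1,\ldots,z_r)$ be its acceptance probability on a uniformly random block with these frequencies, or $0$ if $\sum_iz_i>L$. On feasible frequencies this is a polynomial of degree at most $2T$. Indeed, the acceptance probability has degree at most $2T$ in the indicators $[x_s=i]$ \cite{BBCMW}, and each monomial averages to a multiple of a product of falling factorials of the $z_i$ and of $L-\sum_iz_i$.

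Switch the coordinates from $\pi_+$ to $\pi_-$ one at a time. In each step, the other coordinates sum to at most $C_1r\le L/2$, except with probability $e^{-\Omega(r/\ell^8)}$. Fix such values. In the remaining coordinate, $\mathrm{acc}$ is a polynomial $g$ of degree at most $2T$ with values in $[0,1]$ at $0,1,\ldots,H$. The Markov brothers' inequality \cite{Riv} states that, in the supremum norm on $[0,H]$,
\[
\|g^{(j)}\|\le\Big(\frac2H\Big)^j\frac{(2T)^{2j}}{(2j-1)!!}\,\|g\|.
\]
The case $j=1$ and the bound $\|g\|\le1+\|g'\|/2$ give $\|g\|\le2$. For $j>\ell$ and $0\le z\le\ell^2$, we use $j!\,(2j-1)!!=(2j)!/2^j$ and $(2j)!\ge(2j/e)^{2j}$ to obtain
\[
\frac{|g^{(j)}(0)|\,z^j}{j!}\le2\Big(\frac{4(2T)^2}H\Big)^j\frac{j^{2j}}{(2j)!}\le2\Big(\frac{e^2(2T)^2}H\Big)^j\le2\cdot4^{-j}.
\]
The Taylor terms of degree at most $\ell$ have equal means under the two priors. Hence one step changes the mean of $\mathrm{acc}$ by at most $2\cdot4^{-\ell}+e^{-\Omega(r/\ell^8)}=O(r^{-2})$, and all $r$ steps change it by $O(1/r)$. The algorithm therefore cannot distinguish $\X$ from $\Y$. Their query complexity is $\Omega(\sqrt L)$, and Fact~\ref{fact:adv} supplies the adversary matrix.
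\end{proof}

\appendix
\section{Theorem~\ref{thm:circuit}: a circuit for Hartley entropy}\label{app:circuit}

We use two known tools.
\begin{itemize}
\item With a reversible sorting network, $N$ simultaneous lookups in a table of $N$ words of $l$ bits take $N\,\mathrm{poly}(l,\log N)$ gates and qubits \cite{Beals}. By binary search, so do $N$ membership tests in a sorted list.
\item If a circuit accepts with probability $a$, then $O(\log(1/\delta))$ controlled uses of it, its inverse and reflections implement $\mathrm{diag}(1,e^{\ii a})$ within error $\delta$ \cite{GAW}.
\end{itemize}
Running many such phase gates side by side is the idea of parallel amplitude estimation \cite{OWY}. Our saving comes from letting the parallel copies share their searches.

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Let $L=\lceil C\log(nmS/\eps)\rceil$ for a large constant $C$. Suppose first that we know a power of two $K\le2m$ with $F_0\le K$. Hash $[n]$ into $K$ buckets by an $L$-wise independent function, computable with $\mathrm{poly}(L)$ gates. Let $c(k)$ be the number of support symbols in bucket $k$. Except with probability $K/L!$, every $c(k)$ is at most $L$. Fix such a hash function.

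The \textbf{first} step computes $c(k_1),\ldots,c(k_b)$, for any $b$ buckets, with $\tilde O(\sqrt{bm})$ gates and queries. We keep a sorted list of the symbols found so far. Call a support symbol \emph{wanted} if it lies in one of these buckets and is not on the list. There are at most $bL$ wanted symbols. We run rounds $v=1,\frac12,\ldots,2^{-\lceil\log_2m\rceil}$, maintaining that every wanted symbol has $p_i<2v$ at the start of round $v$.

In round $v$, the wanted symbols have total mass $\sin^2\theta\le2vbL$, where $0\le\theta\le\pi/2$. Let $2t+1$ be the largest odd integer not exceeding $\max\{1,(2vbL)^{-1/2}\}$, so that $(2t+1)\theta\le\pi/2$. A Grover search with $t$ iterations returns a given wanted symbol with $p_i\ge v$ with probability
\[
p_i\,\frac{\sin^2((2t+1)\theta)}{\sin^2\theta}\ge\frac4{\pi^2}(2t+1)^2v=\Omega\Big(\frac1{bL}\Big).
\]
Hence $O(bL^2)$ independent searches find all such symbols, except with probability $e^{-\Omega(L)}$. We add the wanted symbols found to the list at the end of the round, which restores the invariant. After the last round no wanted symbol remains, so the list determines the counts.

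Run the searches of a round in lockstep. One iteration of all of them needs $\tilde O(b)$ queries, hash evaluations and membership tests, and so takes $\tilde O(b)$ gates by the first tool. A round costs $\tilde O(b+\sqrt{b/v})=\tilde O(\sqrt{bm})$. There are $O(L)$ rounds, so measurements can be deferred within $\tilde O(b)$ qubits. Copy the counts and uncompute. The bucket registers are only read, so this implements $b$ parallel coherent evaluations of $c$ with error $e^{-\Omega(L)}$ on every superposition.

The \textbf{second} step estimates the mean of $c$. Consider the circuit that picks a uniform bucket $k$ and accepts with probability $c(k)/L$. It accepts with probability $a=F_0/(KL)$. By the second tool, $\tilde O(1)$ evaluations of $c$ implement $\mathrm{diag}(1,e^{\ii a})$ within $e^{-L}$. Run $b'\le b$ copies in lockstep with one common control qubit, and perform each layer of evaluations by the first step. This implements $\mathrm{diag}(1,e^{\ii b'a})$ at cost $\tilde O(\sqrt{bm})$.

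Phase estimation of $a$ within $\eps/(16L)$ uses the phases $e^{\ii2^ja}$ with $2^j=O(L/\eps)$. These take $\tilde O(1/(\eps b))$ batches in total. A median of $O(L)$ runs thus gives $F_0$ within $\eps K/16$ at cost $\tilde O(\sqrt{m/b}/\eps)$. For large $C$, the failure probability and the accumulated implementation error are $e^{-\Omega(L)}$.

Finally, start with $m\le K<2m$, and halve $K$ whenever the estimate is below $3K/8$, choosing a new hash function each time. As in Corollary~\ref{cor:mult}, this preserves $F_0\le K$ and ends with relative error at most $\eps$. There are $O(\log m)$ stages.
\end{proof}

\end{document}
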